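# Necessary and sufficient conditions for model multiple robustness when interventions depend on the observed treatment process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many interventions in causal survival analysis are defined through the unknown observed treatment process. Several classes of them are known to admit multiply robust estimators of the generalized g-formula. In this paper, we give conditions that are both necessary and sufficient. The intervention may be any measurable function of the entire treatment process, and necessity refers to all uniformly consistent estimators. Treatments and time-varying covariates take finitely many values.

When follow-up is modelled in $B$ blocks, a $B+1$ multiply robust estimator exists exactly when the intervention is linear in the treatment path probabilities of each block that a patient enters. In that case we derive the efficient influence function and show that it is $2^B$ multiply robust. With one block per interval, modified treatment policies with memory are the only such interventions. Longer blocks give robust estimators for interventions outside that class, including treatment based on an altered medical record. We also determine exactly when the ordinary iterated regressions suffice.

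**Keywords:** Causal inference, Efficient influence function, Modified treatment policies, Multiple robustness, Stochastic interventions

## 1. Introduction

Survival under a sustained treatment strategy is identified, under standard conditions, by the g-formula of Robins (1986) [1]. When the strategy is fully known, estimators built on the efficient influence function (EIF) are doubly robust [2]. With $J$ treatment times, they can be made consistent under $J+1$, and even $2^J$, combinations of correct working models [3–5].

Less is known when the strategy depends on the observed treatment process. Wen, Marcus and Young (2021) [6] considered combinations of a point mass, a known distribution and the current observed treatment distribution. Their Theorem 2 gives the EIF for this class and shows $J+1$ multiple robustness. Díaz et al. (2023) [7] obtained $2^J$ robustness for policies that modify the current natural value of treatment. Díaz et al. (2026) [8] extended this to policies that remember earlier natural values, which is the widest class we know of. For nonlinear functions of the propensity score, the estimators in [9–11] have weaker guarantees.

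These results are sufficient conditions, or properties of particular estimators. General theory connects double robustness with convexity and affine dependence [12–14], but it does not list the longitudinal interventions that qualify.

In this paper, we identify those interventions. We allow dependence on the treatment process at past and future times, and at histories other than the patient's own. Theorem 1 gives the characterization and an efficient estimator for every division of follow-up into blocks. For the finest division, it shows that the class in [8] cannot be enlarged. For coarser divisions, it covers new interventions. Theorem 2 treats the regressions used in [6], and shows that the sufficient condition given there is necessary for binary treatments.

We use three ideas from earlier work. Indexing regressions by earlier treatment draws is due to [8]. Our lower bounds use a mixture argument of the kind in Robins and Ritov (1997) [15]. Our description of the one-block class rests on a theorem about extensive-form games by Zhang, Farina and Sandholm (2024) [16], who built on [17].

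## 2. Observed data structure

We observe $n$ independent copies of $O=(L_0,A_0,Y_1,\ldots,L_{J-1},A_{J-1},Y_J)$. Here $L_j$ denotes covariates, $A_j$ treatment and $Y_j$ survival to time $j$, with $Y_0=1$. Nothing is recorded after death, and there is no censoring. At baseline $L_0=(X,W)$, where $X$ is arbitrary and $W\in[0,1]$. For $j\ge1$, $L_j$ lies in a finite set $\mathcal L_j$.

A *history* at time $j$ is a survivor's record $h=(l_0,a_0,\ldots,l_j)$. The treatments available at $h$ form a known finite set that does not depend on $l_0$. This set may be a singleton, as it is after a treatment that cannot be stopped. A *sequence* at time $j$ is a pair $\sigma=(h,a)$, and it is *complete* if $j=J-1$. We write $h_j$ for the history at time $j$ along $\sigma$.

The *observed treatment process* and the *transitions* are
$$f(a\mid h)=\Pr(A_j=a\mid h),\qquad \gamma(l\mid\sigma)=\Pr(Y_{j+1}=1,L_{j+1}=l\mid\sigma).$$
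For complete $\sigma$, the transition is the single number $s(\sigma)=\Pr(Y_J=1\mid\sigma)$. At each $l_0$, both $f$ and $\gamma$ are finite arrays, and we usually suppress $l_0$.

Let $\mathcal M_\varepsilon$ contain the laws whose treatment, transition and death probabilities are all at least $\varepsilon$. The model is $\mathcal M=\bigcup_{\varepsilon>0}\mathcal M_\varepsilon$, with no restriction on the law of $L_0$.

## 3. Intervention treatment distribution and the generalized g-formula

A *rule* $g$ is a known measurable map from $X$ and the whole array $f$ at $L_0$ to treatment distributions $q^g(\cdot\mid h)$, one for each history. Thus $W$ is a confounder that affects the rule only through $f$. We do not assume that the map is continuous.

For a sequence $\sigma$ at time $j$, let $G(\sigma)=\prod_{i\le j}q^g(a_i\mid h_i)$. The generalized g-formula is
$$\psi^g=E(\Psi),\qquad \Psi=\sum_{\sigma\text{ complete}}G(\sigma)\,s(\sigma)\prod_{j=1}^{J-1}\gamma(l_j\mid h_{j-1},a_{j-1}).\tag{1}$$
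Under exchangeability, consistency and positivity, $\psi^g$ is the probability of surviving to $J$ under $g$ [1]. We say that a rule belongs to a class if some member of the class has the same $G$.

## 4. Examples of rules that depend on the observed treatment process

* *The class of Wen, Marcus and Young.* For known functions $d_1,d_2,d_3$ and a known distribution $p^*$,
$$q^g(a\mid h)=d_1(h)\mathbf 1(a=a^*)+d_2(h)f(a\mid h)+d_3(h)p^*(a\mid h).\tag{2}$$
Their multiplicative shift has this form. It multiplies $f(0\mid h)$ by $\delta\in[0,1]$ whenever a risk marker $L_j^*$ equals one.

* *Modified treatment policies* [7, 8, 18]. At time $j$, draw $\tilde a_j$ from $f(\cdot\mid h_j)$ at the patient's actual history. Then assign treatment from a known distribution $K$ that may use all draws so far:
$$G(\sigma)=\sum_{\tilde a_0,\ldots,\tilde a_{J-1}}\ \prod_{j=0}^{J-1}f(\tilde a_j\mid h_j)\,K(a_j\mid h_j,\tilde a_0,\ldots,\tilde a_j).\tag{3}$$
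The policy is *memoryless* if $K$ uses only the current draw.

* *Consultation rules.* The rule keeps a fictitious chart, initially empty. A consultation first appends a covariate value chosen by the rule (the true $l_0$ the first time), which gives a history $\tilde h$. It then appends a draw from $f(\cdot\mid\tilde h)$. Before each actual treatment, the rule may consult any number of times, as long as the chart is not complete. All choices follow a known, possibly randomized, strategy that may use $X$ and everything observed or drawn since baseline.

A consultation rule can hide a test result from the prescriber. It can also delay or advance a course of treatment, by letting the chart run behind or ahead of the patient. The chart records the drawn treatments, whereas the histories in (3) record the assigned ones. A related distinction between two kinds of shift intervention appears in [19].

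## 5. Model multiple robustness under arbitrary dependence on the observed treatment process

### 5.1 Working models

Fix $0=j_1<\cdots<j_B<j_{B+1}=J$. Block $b$ consists of the times $j_b,\ldots,j_{b+1}-1$. A history at time $j_b$ is an *entry history*, and a sequence at time $j_{b+1}-1$ is *final*.

Let $\pi_b$ denote the treatment probabilities in block $b$. An *outcome summary* $\theta_b$ is any functional of

* the transitions from the non-final sequences of block $b$, and
* the conditional laws of the remaining data given the final sequences of block $b$.

For $B=J$, this allows arbitrarily many regressions of future variables on current history and treatment. For $B=1$, it allows the transition models of the parametric g-formula.

Let $P'\in\mathcal M$ be a working law, and mark its nuisance functions with primes. For $k=1,\ldots,B+1$, define
$$\mathcal P_k(P')=\{P\in\mathcal M:\ \pi_b=\pi_b'\text{ for }b<k,\ \ \theta_b=\theta_b'\text{ for }b\ge k\},$$
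where the equalities hold for $P$-almost every $l_0$. An estimator, which may use $P'$, is *valid* on a set $\mathcal P$ if it is uniformly consistent for $\psi^g$ on $\mathcal P\cap\mathcal M_\varepsilon$ for every $\varepsilon>0$.

We call a rule

* *doubly robust* if, for every $P'$, some estimator is valid on $\mathcal P_1(P')\cup\mathcal P_{B+1}(P')$;
* *$B+1$ robust* if the same holds on $\bigcup_k\mathcal P_k(P')$;
* *$2^B$ robust* if the same holds on the set of laws that satisfy $\pi_b=\pi_b'$ or $\theta_b=\theta_b'$ in every block.

These definitions hand the correct nuisance functions to the estimator. An impossibility result therefore also applies when they must be fitted in working models that contain those of $P'$. Fitted models are treated in Section 6.

### 5.2 Arbitrary outcome summaries

The *cell* of an entry history $h$ consists of $h$ and all histories and sequences in its block that extend it. Let $\mathcal T(h)$ be the set of sequences in the cell, and $\mathcal E(h)$ the set of final ones. For $y$ in the cell, let $F(y)$ and $\Gamma(y)$ be the products of the treatment probabilities and of the transitions on the way from $h$ to $y$. Thus $\Pr(y\mid h)=F(y)\Gamma(y)$.

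A rule is *blockwise linear* if, for every complete $\sigma$ with entry histories $h^1,\ldots,h^B$,
$$G(\sigma)=\sum_{\tau_1\in\mathcal T(h^1)}\cdots\sum_{\tau_B\in\mathcal T(h^B)}c(\sigma;\tau_1,\ldots,\tau_B)\prod_{b=1}^BF(\tau_b).\tag{4}$$
The coefficients $c$ may be negative and may depend on $X$, but not on $f$. They can always be chosen bounded and measurable (Appendix B), and we choose them so.

For such a rule, we define regressions by backward recursion. Start from $Q_B(\sigma;\tau_1,\ldots,\tau_B)=c(\sigma;\tau_1,\ldots,\tau_B)s(\sigma)$. With $m=(\tau_1,\ldots,\tau_{b-1})$, put
$$V_b(h;m)=\sum_{\tau\in\mathcal T(h)}\sum_{e\in\mathcal E(h)}F(\tau)\Gamma(e)Q_b(e;m,\tau),\qquad Q_{b-1}(e;m)=\sum_l\gamma(l\mid e)V_b\big((e,l);m\big).\tag{5}$$
Expanding the recursion gives $V_1=\Psi$. The function $Q_b$, together with the transitions from non-final sequences of block $b$, is an outcome summary.

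Now take working values $f',\gamma',Q_b'$. We call them *admissible* if, for some $\varepsilon>0$, all working probabilities are at least $\varepsilon$ and $|Q_b'|\le1/\varepsilon$. They need not come from a common law. Within a cell, put
$$I(y)=\frac{\mathbf 1(O\text{ passes through }y)}{F'(y)\Gamma'(y)},\qquad Z(\tau)=\sum_{(\tilde h,a)}\{I(\tilde h,a)-I(\tilde h)\},$$
where the sum runs over the sequences of the cell that lead to $\tau$, including $\tau$ itself.

Let $D_{B+1}(m)=Y_J\,c(\sigma_O;m)$, where $\sigma_O$ is the observed complete sequence of a survivor. Set $D_b=0$ if $Y_{j_b}=0$. Otherwise let $h$ be the observed entry history of block $b$, and set
$$D_b(m)=\sum_{\tau\in\mathcal T(h)}\sum_{e\in\mathcal E(h)}F'(\tau)\Gamma'(e)\Big[I(e)D_{b+1}(m,\tau)+Q_b'(e;m,\tau)\{Z(\tau)-Z(e)\}\Big].\tag{6}$$
Below, $\|\cdot\|$ is the $L_2(P)$ norm, over $L_0$, of the largest absolute entry of an array.

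**Theorem 1.** *For any rule and any division into blocks, the following are equivalent:*

*(a) the rule is $B+1$ robust for some choice of outcome summaries;*

*(b) the rule is $2^B$ robust for some choice of outcome summaries;*

*(c) the rule is blockwise linear.*

*If (c) holds, then $D_1-\psi^g$, evaluated at the true nuisance functions, is the EIF. With the summaries defined by (5) and any admissible working values,*
$$|E_P(D_1)-\psi^g|\le C\sum_{b=1}^B\|\pi_b'-\pi_b\|\,\|\theta_b'-\theta_b\|,\tag{7}$$
*where $C$ depends only on $\varepsilon$, the number of sequences and the bound on $c$.*

*If (c) fails, there are $k$, $P'$, $\varepsilon>0$ and $\Delta>0$ such that, for every choice of summaries and every estimator,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_k(P')\cap\mathcal M_\varepsilon}P\big(|\hat\psi_n-\psi^g(P)|>\Delta\big)\ge\tfrac12.\tag{8}$$

Sufficiency is proved in Appendix A and necessity in Appendix B. The bound (8) involves a single $k$, so the failure persists even if the analyst is told which models are correct.

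The two extreme divisions have concrete descriptions, which are proved in Appendix C.

**Corollary 1.1.** *Let $B=J$. A rule is $J+1$ robust for some choice of outcome summaries if and only if it is a modified treatment policy (3).*

The "if" part is the result of [8], with a known randomizer. The converse shows that no further regressions on current history and treatment can extend it.

**Corollary 1.2.** *Suppose that the working models are for $f$ and $\gamma$.*

*(i) A rule is doubly robust if and only if it is a consultation rule.*

*(ii) Consider the $J+1$ models in which $f$ is correct before time $k$ and $\gamma$ is correct from time $k$ onward, for $k=0,\ldots,J$. An estimator valid on their union exists for every $P'$ if and only if the rule is both a consultation rule and a modified treatment policy.*

For known strategies, the usual doubly robust estimators are also $J+1$ robust [3]. The first example shows that the two properties separate here.

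**Example 1 (treatment based on an altered record).** Let $\chi$ replace each covariate $l_j$, $j\ge1$, by a known function of $l_j$, without changing the available treatments. Put $q^g(a\mid h)=f(a\mid\chi h)$. For instance, prophylaxis may be prescribed to everyone as it is prescribed to patients with a risk marker.

With $B=1$ we have $G(\sigma)=F(\chi\sigma)$, and (6) becomes
$$D_1=Y_J\frac{F'(\chi\sigma_O)}{F'(\sigma_O)}+\sum_{\sigma\text{ complete}}F'(\chi\sigma)\Gamma'(\sigma)s'(\sigma)\{Z(\chi\sigma)-Z(\sigma)\}.$$
This has mean $\psi^g$ if either $f'$ or $\gamma'$ is correct. Suppose that $\chi$ changes a history at which two treatments are available. Then some $G(\sigma)$ depends on $f$ away from $\sigma$, so (3) fails. By Corollary 1.1, the rule is not $J+1$ robust for any summaries. Front-door functionals also evaluate a conditional law at an altered history, and robust estimators for them are given in [20, 21].

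**Example 2 (multiplicative shift).** Let $\delta<1$ and $J\ge2$, and suppose that treatment can be stopped and restarted. If $l_0^*=1$, $a_0=1$ and $l_1^*=0$, then
$$G(h_1,1)=\{1-\delta+\delta f(1\mid h_0)\}f(1\mid h_1).$$
As $f(1\mid h_0)\to0$, this tends to $(1-\delta)f(1\mid h_1)$. With $B=1$, the limit of a linear function of $F$ cannot depend on $f(\cdot\mid h_1)$. Hence no estimator is doubly robust with respect to $f$ and $\gamma$. The robustness established in [6] relies on regressions that carry information about later treatment.

Suppose instead that treatment cannot be stopped. Until initiation, the chart of draws agrees with the actual history, and afterward no decision remains. The shift is then a consultation rule, so it is $J+1$ robust with transition models alone.

### 5.3 The ordinary iterated regressions

The regressions in [6] are defined by $Q^g(\sigma)=s(\sigma)$ for complete $\sigma$, and
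$$V^g(h)=\sum_aq^g(a\mid h)Q^g(h,a),\qquad Q^g(\sigma)=\sum_l\gamma(l\mid\sigma)V^g(\sigma,l).$$
For a general rule, they can depend on all of $f$ through $q^g$, so they need a separate argument.

Write $G(e\mid h)$ for the product of $q^g$ on the way from $h$ to $e$. Call $h$ *reachable* if it is the baseline history, or if the sequence preceding it has $G>0$ for some $f$.

**Theorem 2.** *Suppose that $|\mathcal L_{j_b}|\ge2$ for $b\ge2$. Let $\theta_b$ consist of $Q^g$ at the final sequences of block $b$ and the transitions from its other sequences. Then double robustness and $2^B$ robustness are equivalent. Both hold if and only if, for every reachable entry history $h$ and every $e\in\mathcal E(h)$,*
$$G(e\mid h)=\sum_{\tau\in\mathcal T(h)}c_h(e;\tau)F(\tau),\tag{9}$$
*with coefficients that do not depend on $f$.*

The proof is in Appendix D.

**Corollary 2.1.** *In Theorem 2, let $B=J$. The doubly robust rules are exactly the memoryless modified treatment policies. For binary treatments, these are exactly the rules (2).*

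Indeed, (9) now reads $q^g(a\mid h)=\sum_{\tilde a}K(a\mid h,\tilde a)f(\tilde a\mid h)$. Letting $f(\cdot\mid h)$ approach point masses shows that $K$ is a probability kernel. Every rule (2) has this form. Conversely, a binary kernel gives (2) with $a^*=1$, $p^*=1/2$ and
$$d_1=K(1\mid h,0)-K(0\mid h,1),\quad d_2=K(1\mid h,1)-K(1\mid h,0),\quad d_3=2K(0\mid h,1).$$

**Example 3 (scheduled reviews).** Suppose the prescriber sees the full record only at times $j_1,\ldots,j_B$. Between reviews, newly recorded covariates are replaced by default values, as in Example 1. If $\chi_h$ denotes this replacement in the cell of $h$, then $G(e\mid h)=F(\chi_he)$. The rule is therefore $2^B$ robust, with one regression per review and transition models in between. It is generally not a modified treatment policy.

## 6. Estimators of $\psi^g$ for blockwise linear rules

We fit the regressions to robust pseudo-outcomes, following [4, 5].

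**Algorithm.**

1. Estimate $f$ and the transitions from non-final sequences.
2. For $b=B,\ldots,1$, estimate $Q_b$ by regressing $D_{b+1}(m)$ on $L_0$ and the final sequence of block $b$, among those who reach it. Then compute $D_b$ from (6).
3. Let $\hat\psi$ be the sample mean of $D_1$.

**Proposition 1.** *Suppose that the rule is blockwise linear and that all candidate nuisance functions are admissible with a common $\varepsilon$.*

*(i) Use separate parametric models, each continuous in a parameter that ranges over a compact set. Fit step 1 by maximum likelihood and step 2 by least squares. Assume that each limiting criterion has a unique optimizer. Then $\hat\psi$ is consistent if, in each block, the models for $\pi_b$ or those for $\theta_b$ are correct.*

*(ii) Use arbitrary learners with cross-fitting over a fixed number of equal folds. Let $r_n$ be the largest value of $\sum_b\|\hat\pi_b-\pi_b\|\|\hat\theta_b-\theta_b\|$ over the folds. Then $\hat\psi-\psi^g=O_P(n^{-1/2}+r_n)$. If all learners are consistent in $\|\cdot\|$ and $r_n=o_P(n^{-1/2})$, then $\hat\psi$ is asymptotically normal and efficient.*

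The proof is in Appendix E.

## 7. Discussion

Whether an intervention admits a robust estimator depends on which outcome quantities are modelled. Ordinary iterated regressions permit exactly the memoryless modified treatment policies. Arbitrary regressions at each time give $J+1$ robustness for exactly the policies with memory. Transition models give double robustness for exactly the consultation rules. Examples 1 and 2 show that neither of the last two classes contains the other.

The converse results concern the nuisance functions specified in Section 5. They do not cover regressions that average over the current treatment, such as the coarsened regression used in [6] for representative interventions. We have also assumed positivity, no censoring, and finite sets of treatments and time-varying covariates. Finally, the sums in (6) can be large for long blocks, and we have not studied finite-sample performance.

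## Appendix A. Sufficiency in Theorem 1

Condition on $L_0$, and fix an entry history $h$ of block $b$. On its cell, put $\alpha=F/F'$ and $\beta=\Gamma/\Gamma'$. Then $E\{I(y)\mid h\}=\alpha(y)\beta(y)$ and $\beta(\tilde h,a)=\beta(\tilde h)$. Along the path to $\tau$, the increments $\alpha(\tilde h,a)-\alpha(\tilde h)$ sum to $\alpha(\tau)-1$. Hence
$$E\{Z(\tau)\mid h\}=\alpha(\tau)-1+\kappa(\tau),\qquad \kappa(\tau)=\sum_{(\tilde h,a)}\{\alpha(\tilde h,a)-\alpha(\tilde h)\}\{\beta(\tilde h)-1\},$$
with the same range of summation as in $Z(\tau)$.

Let $R_b(h;m)=E\{D_b(m)\mid h\}-V_b(h;m)$. By (5),
$$E\{D_{b+1}(m,\tau)\mid e\}=Q_b(e;m,\tau)+R_b^+(e;m,\tau),$$
where $R_B^+=0$ and, for $b<B$, $R_b^+(e;m,\tau)=\sum_l\gamma(l\mid e)R_{b+1}((e,l);m,\tau)$.

Take expectations in (6) and subtract $V_b=\sum_{\tau,e}F'(\tau)\Gamma'(e)\alpha(\tau)\beta(e)Q_b$. This gives
$$R_b=\sum_{\tau,e}F'(\tau)\Gamma'(e)\Big[\{\alpha(e)-\alpha(\tau)\}\{\beta(e)Q_b-Q_b'\}+Q_b'\{\kappa(\tau)-\kappa(e)\}+\alpha(e)\beta(e)R_b^+\Big].\tag{10}$$

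Write $|\cdot|$ for the largest absolute entry at the given $L_0$. Admissibility gives $|\alpha-1|\le C|\pi_b'-\pi_b|$. It also bounds both $|\beta-1|$ and $|\beta Q_b-Q_b'|$ by $C|\theta_b'-\theta_b|$. Therefore
$$|R_b|\le C|\pi_b'-\pi_b|\,|\theta_b'-\theta_b|+C|R_{b+1}|,\qquad R_{B+1}=0.$$
Iterating, integrating over $L_0$ and applying the Cauchy–Schwarz inequality proves (7).

With working values taken from $P'$, the function $D_1$ is bounded. By (7), it is unbiased under all $2^B$ combinations, so its sample mean is valid. Thus (c) implies (b), and (b) implies (a) by inclusion.

For the EIF, let $dP_t=(1+tS)\,dP$, where $S$ is bounded and has mean zero. All conditional probabilities change by $O(t)$ uniformly, and hence so do the $Q_b$. Apply (7) with truth $P_t$ and working values from $P$. This gives
$$\psi^g(P_t)=\psi^g(P)+tE_P(D_1S)+O(t^2).$$
Such scores are dense in the mean-zero part of $L_2(P)$, so $D_1-\psi^g$ is the EIF. ∎

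## Appendix B. Necessity in Theorem 1

Fix $X=x$. A *local law* $p=(f,\gamma)$ is a strictly positive law for the data after baseline, and $\Psi(p)$ is given by (1).

Consider a mixture $\bar p=\lambda p^1+(1-\lambda)p^2$ with $0<\lambda<1$. Let $\omega(y)=\lambda p^1(y)/\bar p(y)$, where $p(y)$ is the probability of reaching $y$. Each conditional probability of $\bar p$ at $y$ is the average of those of $p^1$ and $p^2$, with weights $\omega(y)$ and $1-\omega(y)$. In particular, $\bar p$ retains every conditional probability that the two laws share.

Suppose that $f^1$ and $f^2$ differ only in the cell of an entry history $h^*$, and that $\Gamma^1=\Gamma^2$ in that cell. Since $p(\tau\mid h^*)=F(\tau)\Gamma(\tau)$, the mixture satisfies
$$\bar F=\mu F^1+(1-\mu)F^2\ \text{ in that cell},\qquad \mu=\omega(h^*).\tag{11}$$
Its treatment process is unchanged elsewhere. We denote this process by $f^\mu$.

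**Lemma 1.** *Suppose that $\Delta_0=|\Psi(\bar p)-\lambda\Psi(p^1)-(1-\lambda)\Psi(p^2)|>0$. Let $X=x$, and let $W$ be uniform. Let $\mathcal C$ contain the law $\bar P$ with local law $\bar p$ at every $W$, and all laws whose local law is $p^1$ or $p^2$ on each interval of a finite partition of $[0,1]$. Then every estimator satisfies*
$$\liminf_n\ \sup_{P\in\mathcal C}P\big(|\hat\psi_n-\psi^g(P)|>\Delta_0/3\big)\ge\tfrac12.$$

*Proof.* Divide $[0,1]$ into $n^3$ equal intervals. Independently assign $p^1$ to each with probability $\lambda$, and $p^2$ otherwise. Call the resulting law $P_\xi$. The variable $\psi^g(P_\xi)$ has mean $\psi^*=\lambda\Psi(p^1)+(1-\lambda)\Psi(p^2)$ and variance at most $n^{-3}$.

Except with probability at most $1/n$, the $n$ values of $W$ fall in distinct intervals. Given such values, the sample law averaged over $\xi$ equals the sample law under $\bar P$. The two sample laws are therefore within $1/n$ in total variation.

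Let $\mathcal A=\{|\hat\psi_n-\Psi(\bar p)|\le\Delta_0/3\}$. The supremum is at least $1-\bar P(\mathcal A)$. Whenever $|\psi^g(P_\xi)-\psi^*|<\Delta_0/3$, the event $\mathcal A$ forces an error above $\Delta_0/3$ under $P_\xi$. Averaging over $\xi$ shows that the supremum is also at least $\bar P(\mathcal A)-o(1)$. ∎

Fix $k\le B$. Suppose that $p^1$ and $p^2$ share all treatment probabilities outside block $k$, and all transitions from time $j_k$ onward. Then $\mathcal C\subset\mathcal P_k(\bar P)\cap\mathcal M_\varepsilon$ for some $\varepsilon$, whatever the summaries. By Lemma 1, either (8) holds, or
$$\Psi(\bar p)=\lambda\Psi(p^1)+(1-\lambda)\Psi(p^2)\tag{12}$$
holds for all $x$, $k$, $\lambda$ and all such pairs. We show that the second case implies (4).

Fix a complete $\sigma$, and let $h$ be its entry history in block $k$. Let $f^1$ and $f^2$ differ only in the cell of an entry history $h^*$ of the same block. Give the two laws the same transitions, with one exception when $h^*\ne h$. In that case, the transition into $h^*$ has a small probability $u_i$ under $p^i$, and the death probability absorbs the difference.

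The transitions along $\sigma$ are then the same under $p^1$, $p^2$ and $\bar p$. The common vector $s$ ranges over an open cube, and no other conditional probability of $\bar p$ depends on it. Equating the coefficients of $s(\sigma)$ in (12) gives
$$G(\sigma;f^\mu)=\lambda G(\sigma;f^1)+(1-\lambda)G(\sigma;f^2).\tag{13}$$

If $h^*=h$, then $\mu=\lambda$. So $G(\sigma)$ is affine in the vector $F$ of that cell.

If $h^*\ne h$, then $\mu/(1-\mu)=\lambda u_1/\{(1-\lambda)u_2\}$. For every $\lambda$, we can choose $u_1/u_2$ so that $\mu=1/2$. The left side of (13) is then constant in $\lambda$, which forces $G(\sigma;f^1)=G(\sigma;f^2)$.

Changing one cell at a time shows that $G(\sigma)$ depends only on the $B$ cells that $\sigma$ enters, and is affine in each.

The attainable vectors $F$ of a cell form a convex set in the hyperplane $\sum_aF(h,a)=1$. An affine function on this set therefore extends to a linear function on its span. Choose a basis of attainable vectors for each cell, and expand one argument at a time. This gives (4). Each coefficient is a fixed linear combination of finitely many values of $G(\sigma)\in[0,1]$, so it is bounded and measurable in $x$.

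Thus failure of (c) implies (8), which rules out (a). ∎

Identity (12) also follows directly if one function of the data has mean $\Psi$ under each of $p^1$, $p^2$ and $\bar p$. The same condition is therefore necessary for a robust unbiased function of the data when $L_0$ is discrete.

## Appendix C. Proofs of Corollaries 1.1 and 1.2

*Corollary 1.1.* Formula (3) has the form (4) with $B=J$. Conversely, assume (4), and let $\sigma_j=(h_j,a_j)$ be any sequence.

Fix a continuation of the covariates and sum (4) over the later treatments. This shows that $G(\sigma_j)$ is affine in each $f(\cdot\mid\tilde h)$, and involves only histories $\tilde h$ that precede or extend $\sigma_j$. With $G(\sigma_{-1})=1$, we also have
$$G(h_j,a_j)=G(\sigma_{j-1})-\sum_{a\ne a_j}G(h_j,a).$$
By induction on $j$, the right side involves no history that extends $\sigma_j$. Hence
$$G(\sigma_j)=\sum_{\tilde a_0,\ldots,\tilde a_j}c_j(\sigma_j;\tilde a_0,\ldots,\tilde a_j)\prod_{i\le j}f(\tilde a_i\mid h_i).$$

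Let each $f(\cdot\mid h_i)$ approach a point mass. This shows that $c_j\ge0$ and $\sum_{a_j}c_j=c_{j-1}$, where $c_{-1}=1$. Put $K=c_j/c_{j-1}$, and use any distribution when the denominator is zero. The product of these kernels equals $c_{J-1}$, which gives (3). ∎

*Corollary 1.2(i).* Take $B=1$. The array $\gamma$ is an outcome summary, and it determines the summary used in (7). By Theorem 1, the rule is doubly robust exactly when $G(\sigma)$ is linear in $F$ for complete $\sigma$. By summation, this is equivalent to linearity for all $\sigma$.

The attainable vectors $F$ form the relative interior of the polytope
$$\mathcal F=\Big\{F\ge0:\ F(\varnothing)=1,\ \ \sum_aF(h,a)=F(h^-)\text{ for all }h\Big\},$$
where $h^-$ is the sequence preceding $h$, and $h^-=\varnothing$ at baseline. The vector $G$ always lies in $\mathcal F$. A linear rule therefore extends by continuity to a linear map of $\mathcal F$ into itself.

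Theorem 4.1 of [16] states that, in a finite tree-form decision problem, the linear maps of this polytope into itself are exactly those induced by untimed communication deviations. Take histories as the decision points and sequences as the observation points. The deviations of their Definitions 3.1 and 3.2 are then our consultation rules, with the chart as the state of their mediator. Applying their theorem at each $x$ proves (i). ∎

*Corollary 1.2(ii).* The cases $k=0$ and $k=J$ give double robustness, so the rule must be a consultation rule. The transitions at each time are outcome summaries for $B=J$, so Corollary 1.1 shows that it must also be a modified treatment policy.

Conversely, suppose that the rule is both, and take $B=1$. For complete $e$, $G(e)$ is linear in $F$ and depends on $f$ only at histories along $e$. Replace $f$ by the uniform distribution at all other histories. This leaves $G(e)$ unchanged, and turns each $F(\tau)$ into a constant multiple of some $F(h_j,a)$ with $h_j$ along $e$. We may therefore choose $c(e;\tau)$ to vanish unless $\tau=(h_j,a)$ for such an $h_j$.

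Use these coefficients in (6), with $Q_1'=cs'$. The cases $k=0$ and $k=J$ follow from (7).

For $1\le k\le J-1$, we have $Q_1'=Q_1$. The increments of $\alpha$ vanish before time $k$, and $\beta(h_j)=\beta(e)$ along $e$ for $j\ge k$. Hence, whenever $c(e;\tau)\ne0$,
$$\kappa(\tau)=\{\alpha(\tau)-1\}\{\beta(e)-1\},\qquad\kappa(e)=\{\alpha(e)-1\}\{\beta(e)-1\}.$$
The first two terms in (10) cancel, and the third is zero. So $D_1$ is unbiased in all $J+1$ models, and its sample mean is valid. ∎

## Appendix D. Proof of Theorem 2

We use one fact in both directions. A nonnegative affine function on a relatively open convex set is either identically zero or everywhere positive. This applies to $G(e\mid h)$ whenever (9) holds.

*Sufficiency.* Choose bounded measurable coefficients in (9), as in Appendix B. Set $c_h(e;\cdot)=0$ if $h$ is unreachable or $G(e\mid h)\equiv0$. Let $h^i$ and $e^i$ be the entry histories and final sequences along a path. Then (4) holds with $c=\prod_{i=1}^Bc_{h^i}(e^i;\tau_i)$.

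If the product of the first $b$ factors is nonzero, every history immediately following $e^b$ is reachable. Backward induction in (5) therefore gives
$$Q_b(e^b;\tau_1,\ldots,\tau_b)=Q^g(e^b)\prod_{i\le b}c_{h^i}(e^i;\tau_i).$$
A correct $Q^g$ thus supplies a correct $Q_b$, and (7) gives $2^B$ robustness. This implies double robustness.

*Necessity.* Assume double robustness and fix $x$. We prove (9) by induction over the blocks. Let $h$ be a reachable entry history at time $j=j_b$. If $b\ge2$, let $\sigma$ be the sequence preceding it. The induction hypothesis and the fact above give $G(\sigma;f)>0$ for all $f$.

*Step 1: laws with identical regressions.* Start from transitions with survival probability $1/2$ and uniformly distributed covariates. Put $v_i=2^{-(J-i)}$. If every survival probability after a history at time $i$ is $1/2$, then $V^g=v_i$ there, whatever the treatment process and covariate distributions.

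Change the survival probability at each $e\in\mathcal E(h)$ to an arbitrary $r(e)\in(0,1)$. Then
$$V^g(h)=\phi(f):=v_{j_{b+1}}\sum_{e\in\mathcal E(h)}G(e\mid h)\Gamma(e)r(e)\in(0,1).$$

If $b\ge2$, also change the transitions from $\sigma$. Give $h$ probability $u\in(0,v_j/2)$, and divide probability $1/2-u\phi(f)/v_j$ equally among the other covariate values. All probabilities, including that of death, remain positive, and $Q^g(\sigma)=v_j/2=v_{j-1}$.

Call the resulting local law $p(f,u)$. Under it, $Q^g(e)=r(e)v_{j_{b+1}}$ on $\mathcal E(h)$, and $Q^g=v_i$ at every other final sequence at time $i$. Transitions from non-final sequences have not changed. Thus $(\theta_1,\ldots,\theta_B)$ does not depend on $(f,u)$. It is also unchanged if we alter the covariate distribution, given survival, at a final sequence that extends $h$.

*Step 2: mixing.* Let $f^1$ and $f^2$ differ only in the cell of an entry history $h^*$, which may lie in any block. Take $p^i=p(f^i,u_i)$, allowing the alteration just described. By (11), the mixture has treatment process $f^\mu$, where $\mu=\omega(h^*)$.

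Let $P'$ have local law $p(f^\mu,u_1)$. In Lemma 1, $\bar P$ then lies in $\mathcal P_{B+1}(P')$, and the other members of $\mathcal C$ lie in $\mathcal P_1(P')$. Double robustness therefore implies (12). With $\rho=\omega(h)$, we claim that
$$\phi(f^\mu)=\rho\,\phi(f^1)+(1-\rho)\,\phi(f^2).\tag{14}$$

For $b=1$, this is (12). For $b\ge2$, we have $\Psi(p^1)=\Psi(p^2)=v_0$. Under $\bar p$, the transition into $h$ is $\bar u=\omega(\sigma)u_1+\{1-\omega(\sigma)\}u_2$, and $\rho=\omega(\sigma)u_1/\bar u$. Consequently, under $\bar p$,
$$Q^g(\sigma)-v_{j-1}=\bar u\,\{\phi(f^\mu)-\rho\phi(f^1)-(1-\rho)\phi(f^2)\}.$$
Every other sequence at time $j-1$ has $Q^g=v_{j-1}$. Since $G(\sigma;f^\mu)>0$, the difference $\Psi(\bar p)-v_0$ is a positive multiple of the displayed quantity. This proves (14).

*Step 3: locality and linearity.* If $h^*=h$, then $\rho=\mu$. So $\phi$ is affine in the vector $F$ of that cell.

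Suppose that $h^*\ne h$. The ratio of the odds of $\rho$ to the odds of $\mu$ is
$$\frac{p^1(h)\,p^2(h^*)}{p^2(h)\,p^1(h^*)}.$$
We can change this ratio while keeping $f^1$, $f^2$ and $\phi$ fixed:

* If $h^*$ extends $h$, alter the covariate distribution of $p^1$ just before $h^*$. This changes $p^1(h^*)$ but not $p^1(h)$.
* Otherwise $b\ge2$, and we decrease $u_1$. This decreases $p^1(h)$ and does not decrease $p^1(h^*)$.

For each of two values of the ratio, choose $\lambda$ so that $\mu=1/2$. Then (14) holds with the same left side and two different values of $\rho$. Hence $\phi(f^1)=\phi(f^2)$.

Thus $\phi$ depends only on the cell of $h$, and is affine there. Since $r$ is arbitrary, the same holds for each $G(e\mid h)$. Constants can be absorbed using $\sum_aF(h,a)=1$, which gives (9). ∎

## Appendix E. Proof of Proposition 1

(i) The fitting criteria and $D_1$ are bounded and jointly continuous in parameters that range over compact sets. They therefore obey uniform laws of large numbers. By uniqueness of the optimizers, all fitted parameters converge in probability.

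The likelihood factorizes, so each correct treatment or transition model has the true limit. Suppose that every block after $b$ has a correct limit for its $\pi$ or its $\theta$. Then (10) gives $R_{b+1}=0$, so the limiting pseudo-outcome $D_{b+1}$ has conditional mean $Q_b$. A correct model for $Q_b$ therefore has the true limit. By backward induction, every block has a correct limit on one side, and (7) gives consistency.

(ii) Condition on the training sample of a fold. The bias is at most $Cr_n$ by (7), and the variance is $O(1/n)$ because $D_1$ is bounded. This proves the rate.

The function $D_1$ is Lipschitz in admissible nuisance values. If the learners are consistent, its fitted version therefore converges to the true one in $L_2(P)$. By Chebyshev's inequality, the centred sample mean of their difference is $o_P(n^{-1/2})$. When also $r_n=o_P(n^{-1/2})$, it follows that $\hat\psi-\psi^g$ equals the sample mean of the EIF plus $o_P(n^{-1/2})$. ∎
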